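# Water-Filling on the Lyapunov Spectrum: An Exact Law of Spectral Collapse and Plasticity Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained on a stream of tasks develop exponentially growing condition numbers, and clipping their singular values helps them keep learning. We derive both effects for two-layer linear and quadratic networks under the squared loss. On any bounded stationary ergodic stream, the $i$-th singular value of each layer decays at the exact rate $(\lambda-\gamma_i)_+$, where the $\gamma_i$ are Lyapunov exponents of the tasks alone. Under Frobenius normalization, $\lambda$ is the water-filling level of these exponents. The same level decides whether plasticity is lost. For randomly oriented tasks, longer training removes the loss if and only if the tasks share one optimal rank. We also characterize the monotone singular value maps that restore plasticity in quadratic networks. Two-sided clipping is one of them, while upper clipping and a fixed number of Newton–Schulz steps are not.

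## 1 Introduction

A network that has been trained on many tasks is often worse at learning the next one than a fresh network (Dohare et al., 2024). Kastner, De La Vega and Farahmand (2026) attribute this to anisotropy of the weights. They observe roughly exponential growth of condition numbers, and they propose SingularClip, which periodically clips all singular values to $[1/c,c]$.

Their theory treats a two-layer linear network under projected gradient flow. It shows that a network which already has small singular values is slow to enlarge them. It does not show that training produces such values, that the resulting damage persists, or that clipping repairs it.

We settle these three questions for two-layer networks under the squared loss.

1. **Collapse.** We find the exponential rate of every singular value, for every task length and with no independence, commutativity or small-noise assumption on the tasks (Theorem 4.1). The result includes wide linear networks started from Gaussian weights, where the classical closed-form solutions do not apply.
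2. **Plasticity.** One explicit number bounds the long-run excess loss from both sides (Theorem 4.2). This gives a necessary and sufficient condition for plasticity (Corollary 4.3). A lower bound of the same kind holds for cross-entropy (Proposition 4.4).
3. **Repair.** SingularClip has bounded regret on every task, however many came before (Theorem 5.1). A monotone map $\varphi$ of the singular values restores plasticity exactly when $\log\varphi(\sigma)/\log\sigma\to0$ as $\sigma\to0$ (Theorem 5.2).

Section 2 recalls known mechanisms and Section 3 sets up the model. Section 4 states the results on collapse and plasticity, and Section 5 those on clipping. Section 6 works out examples and Section 7 discusses earlier work. All proofs are in the appendices.

## 2 Mechanisms of Spectral Collapse

**Invariant low-rank sets.** Symmetry makes certain sets of degenerate weights invariant under every loss, and these sets have been linked to plasticity loss (Ziyin, 2024; Joudaki et al., 2026). Such a set may attract on one task and repel on the next, so invariance does not determine where a stream leads.

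**Gradient noise.** Stochastic gradients can make these sets attracting (Chen et al., 2023; Varre et al., 2024). Our dynamics use exact gradients.

**Norm control.** Weight decay and projection onto a Frobenius sphere (Lyle et al., 2024) are standard protections against plasticity loss. Both rescale all singular values by a common factor. We show that this rescaling sets the threshold below which a direction is lost.

## 3 Stream-Induced Anisotropy

**Networks.** The input dimension is $d$ and the hidden width is $r$. Labels are arbitrary and square integrable.

A *linear network* is $x\mapsto W_2W_1x\in\mathbb R^K$, with $\mathbb E[xx^\top]=I$ and loss $\frac12\mathbb E\|W_2W_1x-y\|^2$. With $Y=\mathbb E[yx^\top]$, put
$$
Z=\frac1{\sqrt2}\begin{pmatrix}W_1^\top\\ W_2\end{pmatrix},\qquad
H=\begin{pmatrix}0&Y^\top\\ Y&0\end{pmatrix},\qquad
J=\begin{pmatrix}I_d&0\\0&-I_K\end{pmatrix}.
$$

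A *quadratic network* is $f(x)=\|W_1x\|^2-\|W_1\|_F^2$, with $x\sim N(0,I_d)$ and loss $\frac14\mathbb E(f-y)^2$. Put $Z=W_1^\top$ and $H=\frac12\mathbb E[y(xx^\top-I)]$.

In both cases a task is a symmetric matrix $H$. Write $M=ZZ^\top$. We consider three classes, each with an effective width $q$.

| Class | Network | Initialization | $q$ |
|---|---|---|---|
| (Q) | quadratic, any $r$ | full rank | $\min(r,d)$ |
| (B) | linear, $r\le\min(d,K)$ and $r<\max(d,K)$ | rank $r$, balanced: $W_1W_1^\top=W_2^\top W_2$ | $r$ |
| (L) | linear, $r\ge d+K$ | $M(0)\succ0$ | $\min(d,K)$ |

**Training.** Gradient flow with a radial term $-\mu(t)Z$ reads
$$
\dot Z=(H-M+JMJ-\mu)Z \tag{1}
$$
for linear networks. Balance means $Z^\top JZ=0$. It is preserved, and it removes the term $JMJZ$. Running the quadratic network at half speed, we obtain in both (Q) and (B)
$$
\dot Z=(H-M-\mu)Z,\qquad \text{loss}=\tfrac12\|M\|_F^2-\langle H,M\rangle+\text{const}. \tag{2}
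$$

Under *weight decay*, $\mu$ is a positive constant. Under *projection*, every layer stays on the sphere $\|W_i\|_F^2=\rho$ and $\mu$ is the Lagrange multiplier. The two layers of a linear network have the same multiplier, because $\langle\nabla_{W_1}L,W_1\rangle=\langle\nabla_{W_2}L,W_2\rangle$. Kastner et al. use projection with $\rho=1$. We write $\Lambda(t)=\int_0^t\mu$.

**Streams.** Task $H_j$ is trained during $[jT,(j+1)T)$. Unless stated otherwise, $(H_j)$ is stationary and ergodic with $\|H_j\|\le\bar h$. The stream is *isotropic* if it is i.i.d. and its law is invariant under orthogonal changes of the input and, for linear networks, of the output.

Let $\dot\Phi=H\Phi$ and $\Phi(0)=I$, so that $\Phi(jT)=e^{TH_{j-1}}\cdots e^{TH_0}$. By Oseledets' theorem,
$$
\Gamma=\lim_{j\to\infty}\frac1{2jT}\log\big(\Phi(jT)^\top\Phi(jT)\big)
$$
exists almost surely and has deterministic eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. These *Lyapunov exponents* depend on the stream and on $T$, but not on the weights.

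**Definition 3.1.** The *water level* $w(x)$ of $x_1\ge\dots\ge x_q$ is the solution of $\sum_{i\le q}(x_i-w)_+=\rho$. Equivalently,
$$
w(x)=\max_{1\le k\le q}\frac{x_1+\dots+x_k-\rho}{k}. \tag{3}
$$

Let $h=(h_1,\dots,h_q)$ be the leading eigenvalues of a task. In (Q) and (B), the best network of norm $\sqrt\rho$ for that task has squared singular values $m_i=(h_i-w(h))_+$.

The mechanism of collapse is an asymmetry. A task that does not need a direction lowers its log singular value in proportion to $T$. A task that needs the direction can raise this logarithm only up to a constant. Deficits therefore accumulate, while surpluses cannot.

## 4 Theoretical Analysis of Spectral Collapse

We need one condition on the initialization in each class.

In (Q) and (B), call $Z(0)$ *generic* if $U_q^\top Z(0)$ has rank $q$, where $U_q$ holds $q$ leading eigenvectors of $\Gamma$. This is automatic in (Q) when $r\ge d$. It holds almost surely for a uniformly oriented initialization independent of the stream (Lemma A.2).

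In (L), choose $\alpha_1,\alpha_2>0$ and $\eta<1$ such that
$$
\|M(0)-\operatorname{diag}(\alpha_1I_d,\alpha_2I_K)\|\le\eta\min(\alpha_1,\alpha_2),
$$
and put $\chi=(1+\eta)/(1-\eta)$. Such a choice always exists. For Gaussian layers scaled to the sphere, the law of large numbers allows $\chi\to1$ as $r\to\infty$.

**Theorem 4.1 (Water-filling law).** *Fix $T>0$. In (Q) and (B), let the initialization be generic. In (L) under projection, assume $\sum_{i\le q}\gamma_i\notin(\rho,\chi\rho]$. Define*
$$
\lambda=\begin{cases}\mu&\text{under weight decay},\\ w(\gamma)&\text{under projection, in (Q) and (B)},\\ w(\gamma)_+&\text{under projection, in (L)}.\end{cases}
$$
*Then almost surely $\Lambda(t)/t\to\lambda$, and for every layer $W_l$ and every $i\le\operatorname{rank}W_l$,*
$$
\boxed{\ \lim_{t\to\infty}\frac1t\log\sigma_i(W_l(t))=-(\lambda-\gamma_i)_+\ }.
$$

At exponential scale, the network behaves as if it were trained on one task whose eigenvalues are the Lyapunov exponents. Under projection, a layer of rank $p$ has condition number $\exp\big((\lambda-\gamma_p)_+t+o(t)\big)$. For any fixed stream law and $T$, the assumption in (L) holds with probability tending to one as the width of a Gaussian initialization grows.

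We next measure the effect on learning under projection. Let $\ell(t)$ be the current loss minus the best loss available to the class on the current task. Define
$$
R(t)=\frac1t\int_0^t\ell .
$$
This is the loss analogue of average online accuracy. In (Q) and (B), a network reset to a uniformly oriented flat spectrum before each task has expected $R=O(1/T)$, by the proof of Theorem 5.1. A lower bound on $R$ that is uniform in $T$ is therefore a loss of plasticity.

Define the *plasticity gap*
$$
\Delta(T)=\mathbb E\,w(h)-w(\gamma),
$$
with $w_+$ in place of $w$ in class (L).

**Theorem 4.2.** *Under projection and the hypotheses of Theorem 4.1, $\Delta(T)\ge0$, and almost surely*
$$
\liminf_{t\to\infty}R(t)\ge\min\{\rho\Delta(T)/2,\ \Delta(T)^2/8\}.
$$
*In (Q) and (B), also*
$$
\limsup_{t\to\infty}R(t)\le q(2\bar h+\rho)\,\Delta(T)+\epsilon(T),
$$
*where $\epsilon(T)\to0$ as $T\to\infty$, and the function $\epsilon$ depends only on $\bar h$, $\rho$ and the dimensions.*

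Say that the tasks have a *common rank* if there is a deterministic $k$ with $h_k\ge w(h)\ge h_{k+1}$ almost surely, where $h_{q+1}=-\infty$. Apart from ties, this says that every task has an optimum of rank $k$.

**Corollary 4.3.** *Consider (Q) or (B) under projection, with generic initialization.*

1. *If the tasks have no common rank, then $\liminf_tR(t)$ is at least a positive constant. This constant depends only on $\rho$ and the law of $h$, and not on $T$ or the order of the tasks.*
2. *For an isotropic stream, $\limsup_tR(t)\to0$ as $T\to\infty$ if and only if the tasks have a common rank.*

Part 1 applies to streams that drift arbitrarily slowly. A lower bound of this kind also holds in the cross-entropy model of Kastner et al.

**Proposition 4.4.** *Train a linear network of any width and any initialization by projected gradient flow. Let the stream come from a finite family of convex $\beta$-smooth losses of $W=W_2W_1$. Measure $\ell$ against the minimum over the nuclear-norm ball $\|W\|_*\le\rho$, which the network can attain if $r\ge2\min(d,K)$.*

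*Fix $k\le\min(d,K,r)$. Let $g_1\ge g_2\ge\cdots$ be the singular values of a task's gradient at its optimum, and put*
$$
A=\mathbb E\Big[g_1-\frac{g_1+\dots+g_k}{k}\Big].
$$
*Let $B$ be the expected excess loss of the best matrix of rank less than $k$ in the ball. Then for every $T$, almost surely,*
$$
\liminf_tR(t)\ge\min\{B/2,\ \rho A/8,\ A^2/(512\beta)\}.
$$

The bound is positive when some tasks have a strictly complementary optimum of rank below $k$ and others need rank at least $k$.

## 5 Spectral Floors: Maintaining Plasticity via Clipping

At each task boundary we clip the singular values of every layer to $[a,b]$ and rescale to the sphere. We take $0<a\le b$ and $b\ge\sqrt\rho$, which includes SingularClip at $\rho=1$. The *regret* on a task is the integral of $\ell$ over that task.

**Theorem 5.1.** *Under projection, the following bounds hold on every task that follows a clip, for every $T$.*

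1. *In (Q) with $r\ge d$, for an arbitrary sequence of tasks, the regret is at most*
$$
\frac\rho2\log\Big(1+\frac\delta{a^2}\Big)+\frac\rho2\log\Big(1+\frac{da^2}\rho\Big).
$$
*Here $\delta\le\rho$ is the operator-norm distance from $M$, just before clipping, to the new optimum.*
2. *In (Q) and (B), for an isotropic stream, the expected regret given the past is at most $\frac\rho2\log(q+\rho/a^2)+C\rho$, where $C$ depends only on the dimensions.*

Clipping thus gives $R=O(1/T)$ whether or not the tasks have a common rank. Part 1 also shows what clipping gains over resetting. With $a^2=\sqrt{\rho\delta/d}$, the regret is at most $\sqrt{\rho d\delta}$, which vanishes as the new optimum approaches the current network. The regret after a reset does not depend on $\delta$.

### 5.1 On One-Sided and Approximate Clipping

Replace clipping by a nondecreasing map $\varphi:(0,\sqrt\rho]\to(0,\infty)$ of the singular values, again followed by rescaling. Say that $\varphi$ *restores plasticity* if, for every $\bar h$, we have $\limsup_tR(t)\to0$ as $T\to\infty$, uniformly over all task sequences bounded by $\bar h$ and all full-rank initializations.

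**Theorem 5.2.** *In (Q) with $r\ge d\ge2$, under projection, $\varphi$ restores plasticity if and only if*
$$
\lim_{\sigma\to0}\frac{\log\varphi(\sigma)}{\log\sigma}=0 .
$$

Two-sided clipping and exact orthogonalization satisfy this condition. Upper clipping and every positive power fail it. So does any fixed number of cubic Newton–Schulz steps, since the resulting map has finite slope at zero.

Under weight decay, shrinking more often does not help either.

**Proposition 5.3.** *In (Q) and (B) with weight decay $\lambda$, allow any locally finite sequence of interventions $Z\mapsto ZS$ with $\|S\|\le1$. They may depend on the whole stream, including its future. Then almost surely $\limsup_t t^{-1}\log\sigma_i(Z)\le\gamma_i-\lambda$ for every $i\le q$.*

## 6 Worked Examples

**Perfectly conditioned tasks cause collapse.** Take (B) under projection with $d=K$ and $2\le r<d$. Let the teachers $Y_j$ be independent Haar orthogonal matrices. On any one of these tasks alone, Lemma D.1 and (10) show that the condition number almost surely tends to $1$.

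On the stream, Lemma A.3 gives
$$
\gamma_1+\dots+\gamma_k=\frac1{2T}\,\mathbb E\log\det\big(\cosh(2T)I_k+\sinh(2T)S_k\big),
$$
where $S_k$ is the symmetric part of the leading $k\times k$ block of $Y_0$. The matrix $S_2$ is not almost surely diagonal, so Hadamard's inequality gives $\gamma_2<\gamma_1$. The condition number therefore grows exponentially exactly when $\rho$ is below the positive threshold $\sum_{i\le r}(\gamma_i-\gamma_r)$.

**Longer training can trigger collapse.** Take (Q) under projection with $d=2$, $r\ge2$ and an isotropic stream. For $u$ uniform on the circle and $a,b>0$, we have $\mathbb E\log\|\operatorname{diag}(a,b)u\|=\log\frac{a+b}2$. The condition number therefore has exponent
$$
\Big(\frac2T\,\mathbb E\log\cosh\frac{T(h_1-h_2)}2-\rho\Big)_+ .
$$
Let $\rho=1$ and let $h_1-h_2$ be $0$ or $4$ with equal probability. The exponent is positive exactly when $\cosh2T>e^T$, that is, when $T>0.609\ldots$. For every such $T$ and every width, the network tends to rank one. On half of the tasks, its excess loss then tends to $1/4$ throughout the task.

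**The output layer can be spared.** In (L) with $d>K$, we have $\gamma_i=0$ for $K<i\le d$. If $0<\lambda\le\gamma_K$, the condition number of $W_1$ has exponent $\lambda$ and that of $W_2$ has exponent $0$. Kastner et al. observe this contrast and suggest the softmax as its cause. Here it arises without a softmax.

## 7 Related Work

The Riccati solution of (2) for one task is classical (Yan et al., 1994; Fukumizu, 1998). Braun et al. (2022), Dominé et al. (2025) and Martin et al. (2026) develop it further. The conservation of $J$ by the propagator of (1), and the resulting lower bounds on the layers, appear in Zhang and Peyré (2026), who study convergence on a single task.

The closest mathematical results concern Kalman filters without model noise. Gurumoorthy et al. (2017) and Bocquet et al. (2017) prove that the filter covariance collapses onto the unstable–neutral subspace, and the latter bound its eigenvalues by Lyapunov exponents. With constant $\mu$, our $M$ in (2) is such a covariance. The weight-decay case of Theorem 4.1 for (Q) and (B) is thus essentially a continuous-time version of their theory, and Proposition 5.3 adapts their free-forecast bound. Their results do not cover projection, where $\mu$ depends on the state, or class (L), where this Riccati form fails.

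Lemma A.3 follows the method of Cohen and Newman (1984). Our use of leading minors is borrowed from the Toda flow (Symes, 1982). The role of a floor parallels the fixed-share update of Herbster and Warmuth (1998).

Recent theories of plasticity study Hessian spectra (Prakash et al., 2026), dynamical isometry (Rosseau et al., 2026) and the drift of ReLU preactivations (Nakatsuka and Kubo, 2026). Kim and Ghasemi (2026) show that width prevents plasticity loss in the kernel regime. In contrast, the bound in Corollary 4.3 is the same for all quadratic networks of width $r\ge d$.

## 8 Conclusion

In two-layer linear and quadratic networks, spectral collapse is water-filling on the Lyapunov spectrum of the stream. Plasticity is lost when the stream's water level stays below the average level of its tasks, and a spectral floor prevents this loss.

The exact results assume gradient flow, the squared loss, and whitened or Gaussian inputs. For cross-entropy we prove only a lower bound. In class (L), the window $(\rho,\chi\rho]$ and the upper bounds on regret remain open.

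# APPENDICES

- Appendix A collects facts about the stream.
- Appendix B proves the water-filling law.
- Appendix C proves the results on plasticity loss.
- Appendix D proves the results on clipping.

For positive semidefinite matrices, $A(t)\lesssim B(t)$ means $A(t)\preceq e^{o(t)}B(t)$, and $\asymp$ means that both directions hold. Constants $c,C$ are positive and independent of $t$. In (Q) with $r>d$, a fixed rotation of the hidden units makes $r-d$ columns of $Z$ vanish for all time. We may therefore assume in (Q) and (B) that $Z$ has $q$ columns.

## A The Lyapunov Spectrum

We use Oseledets' theorem in the following form (Ruelle, 1979). Almost surely, $\Gamma$ exists and has deterministic eigenvalues, and $t^{-1}\log\|\Phi(t)u\|\to\gamma$ whenever $\Gamma u=\gamma u$ and $u\ne0$. Boundedness of $H$ extends the last limit from multiples of $T$ to all $t$. The next reformulation goes back to Kaimanovich (1989).

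**Lemma A.1.** *Almost surely, $\Phi^\top\Phi\asymp e^{2t\Gamma}$. If $X_0$ has $k$ columns and $U_k^\top X_0=I$, where $U_k$ holds $k$ leading eigenvectors of $\Gamma$, then*
$$
(\Phi X_0)^\top\Phi X_0\asymp\operatorname{diag}(e^{2\gamma_it})_{i\le k}.
$$

*Proof.* The matrix $\Phi e^{-t\Gamma}$ sends each unit eigenvector of $\Gamma$ to a vector of norm $e^{o(t)}$, and its determinant is $e^{o(t)}$. Hence it and its inverse have norm at most $e^{o(t)}$. This proves the first claim.

In the eigenbasis of $\Gamma$, the matrix $e^{t\Gamma}X_0\operatorname{diag}(e^{-\gamma_it})$ has upper block $I_k$ and a bounded lower block. Its singular values are therefore bounded above and below, which proves the second claim. ∎

For linear networks, $JHJ=-H$, so $\Phi^\top J\Phi=J$. It follows that $J\Phi^\top\Phi J=(\Phi^\top\Phi)^{-1}$ and $J\Gamma J=-\Gamma$. Thus $\Gamma$ is block off-diagonal, like $H$. In particular, $\gamma_i\ge0$ for $i\le\max(d,K)$, and at most $\min(d,K)$ exponents are positive.

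A *$k$-frame* is a matrix $Q$ with $k$ orthonormal columns. In (B) we also require $Q^\top JQ=0$, which means that $Q=2^{-1/2}\binom{A}{B}$ with $A$ and $B$ having orthonormal columns. The group $O(d)$, or $O(d)\times O(K)$, acts transitively on $k$-frames. For $k\le q$, the leading $k$ eigenvectors of $H$ or $\Gamma$ can be chosen to form a frame. In (B) this follows from the singular value decomposition.

**Lemma A.2.** *In (Q) and (B), let $k\le q$, let $U$ be a $k$-frame, and let $Q$ be a uniformly random $k$-frame. Then $c_k=-\mathbb E\log|\det U^\top Q|$ is finite and independent of $U$.*

*Proof.* Independence of $U$ follows from transitivity. If $f$ is a nonzero real-analytic function on a compact connected analytic manifold, then $\log|f|$ is integrable. It suffices to show that the determinant is not identically zero on any component.

In (Q) with $k<d$, the manifold is connected and $Q=U$ gives determinant $1$. If $k=d$, the determinant is $\pm1$.

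In (B), assume without loss of generality that $k<d$, so the set of possible $A$ is connected. Write $U=2^{-1/2}\binom{A_0}{B_0}$. Given $B$, take a polar decomposition $B_0^\top B=OP$ with $O$ orthogonal and $P\succeq0$, and set $A=A_0O$. Then $U^\top Q=O(I+P)/2$ is invertible. ∎

**Lemma A.3.** *For every stream and $k\le q$, we have $\sum_{i\le k}\gamma_i\le\mathbb E\sum_{i\le k}h_i$. For an isotropic stream in (Q) or (B), and any $k$-frame $Q$,*
$$
\sum_{i\le k}\gamma_i=\frac1{2T}\mathbb E\log\det(Q^\top e^{2TH}Q)\ \ge\ \mathbb E\sum_{i\le k}h_i-\frac{c_k}T .
$$

*Proof.* We have $\|\wedge^ke^{TH}\|=e^{T(h_1+\dots+h_k)}$. Submultiplicativity and the ergodic theorem give the first claim.

Let $Q_0$ be a uniform frame independent of the stream, and obtain $Q_{j+1}$ by orthonormalizing $e^{TH_j}Q_j$. Each $Q_j$ is a frame independent of $H_j$. The squared volume of $\Phi(NT)Q_0$ is
$$
\prod_{j<N}\det(Q_j^\top e^{2TH_j}Q_j).
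$$
By isotropy and transitivity, the factors are i.i.d. By Lemmas A.1 and A.2, the volume has exponent $\sum_{i\le k}\gamma_i$. The law of large numbers gives the equality.

If $U$ is a leading eigenframe of $H$, the Cauchy–Binet formula gives $\det(Q^\top e^{2TH}Q)\ge e^{2T(h_1+\dots+h_k)}\det(U^\top Q)^2$. Taking $Q$ uniform and independent of $H$ gives the inequality. ∎

## B Proof of the Water-Filling Law

In all cases $\mu$ is bounded, so $\Lambda$ is Lipschitz. Define
$$
F_t(a)=\max_{0\le s\le t}\big(as-\Lambda(s)\big),\qquad x_t(a)=at-\Lambda(t)-F_t(a).
$$
Since $x_t(a)=\min_{s\le t}\big(a(t-s)-\Lambda(t)+\Lambda(s)\big)$, it is nondecreasing in $a$. The Lipschitz property gives
$$
1+\int_0^te^{2as-2\Lambda(s)}\,ds=e^{2F_t(a)+o(t)}. \tag{4}
$$
Directly from the definitions,
$$
\Lambda(t)/t\to\lambda\quad\Longrightarrow\quad x_t(a)=-(\lambda-a)_+t+o(t). \tag{5}
$$

**Lemma B.1.** *Let $w=w(\gamma)$. If $\liminf\Lambda(t)/t\ge w$ and $\sum_{i\le q}F_t(\gamma_i)\ge\rho t-o(t)$, then $\Lambda(t)/t\to w$.*

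*Proof.* The first hypothesis gives $F_t(\gamma_i)\le(\gamma_i-w)_+t+o(t)$. These upper bounds sum to $\rho t+o(t)$, so each is an equality up to $o(t)$. In particular, $F_t(\gamma_1)=(\gamma_1-w)t+o(t)$, where $\gamma_1>w$.

If $s$ attains this maximum, then $F_t(\gamma_1)\le(\gamma_1-w)s+o(t)$. Hence $s=t-o(t)$, and $\Lambda(s)=\gamma_1s-F_t(\gamma_1)=wt+o(t)$. Since $\Lambda$ is Lipschitz, the same holds for $\Lambda(t)$. ∎

### B.1 Classes (Q) and (B)

Let $A=U_q^\top Z(0)$, which is invertible, and put
$$
X(t)=\Phi(t)Z(0)A^{-1},\qquad N(t)=(AA^\top)^{-1}+2\int_0^te^{-2\Lambda}X^\top X\,ds .
$$
Then $M=e^{-2\Lambda}XN^{-1}X^\top$. Indeed, the two sides agree at time $0$ and both solve $\dot M=HM+MH-2\mu M-2M^2$.

By Lemma A.1 and (4),
$$
X^\top X\asymp\operatorname{diag}(e^{2\gamma_it}),\qquad N\asymp\operatorname{diag}(e^{2F_t(\gamma_i)}).
$$
The nonzero eigenvalues of $M$ are the min–max values of the quotient $e^{-2\Lambda}\,u^\top X^\top Xu/u^\top Nu$. Since $x_t$ is nondecreasing,
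$$
\log\sigma_i(Z)=x_t(\gamma_i)+o(t).
$$
Each layer has the same singular values as $Z$. By (5), it remains to identify the limit of $\Lambda(t)/t$ under projection.

We have $(\log\det N)'=2\operatorname{tr}M=2\rho$, so $\sum_iF_t(\gamma_i)=\rho t+o(t)$. Also $F_t(a)\ge(at-\Lambda(t))_+$. Therefore
$$
\sum_i\big(\gamma_i-\Lambda(t)/t\big)_+\le\rho+o(1),
$$
which gives $\liminf\Lambda(t)/t\ge w(\gamma)$. Lemma B.1 completes the proof. ∎

### B.2 Class (L)

Here we have no solution formula. We prove a matrix upper bound and use the conserved form $J$ to turn it into a lower bound.

**Step 1: invariants.** Let $\dot g=(H-M+JMJ)g$ with $g(0)=I$. The generator is symmetric and anticommutes with $J$. Hence
$$
g^\top Jg=gJg^\top=J,\qquad Z=e^{-\Lambda}gZ(0),\qquad D:=Z^\top JZ=e^{-2\Lambda}D(0).
$$

The matrix $Z$ is bounded. Under weight decay this follows, with $W=W_2W_1$, from
$$
\tfrac{d}{dt}\|Z\|_F^2=2\langle Y-W,W\rangle-2\mu\|Z\|_F^2\le\tfrac12\|Y\|_F^2-2\mu\|Z\|_F^2 .
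$$
Since $M(0)\succ0$, we get $\|g\|\le Ce^{\Lambda}$. Since $\det g=1$, it follows that $\Lambda\ge-C$.

From $gg^\top\succeq\pm gJg^\top=\pm J$ we obtain $W_1^\top W_1\succeq ce^{-2\Lambda}I_d$ and $W_2W_2^\top\succeq ce^{-2\Lambda}I_K$. Moreover, $W_1W_1^\top=Z^\top Z+D$. Thus for $i\le d$,
$$
\tfrac12\sigma_i(W_1)^2\le\sigma_i(Z)^2\le\sigma_i(W_1)^2+\|D\|\le C\sigma_i(W_1)^2 .
$$
The same holds for $W_2$ and $i\le K$, using $W_2^\top W_2=Z^\top Z-D$. It suffices to treat $\sigma_i(Z)$ for $i\le\max(d,K)$, where $\gamma_i\ge0$.

**Step 2: a two-sided bound.** Put $P=e^{2\Lambda}\Phi^{-1}M\Phi^{-\top}$. By (1),
$$
\dot P=e^{2\Lambda}\Phi^{-1}(E-2M^2)\Phi^{-\top},\qquad E=JZDZ^\top+ZDZ^\top J .
$$
For every $\varepsilon>0$,
$$
E\preceq\varepsilon M+\varepsilon^{-1}JZD^2Z^\top J\preceq\varepsilon M+C_\varepsilon e^{-4\Lambda}I .
$$
Hence $\dot P\preceq\varepsilon P+C_\varepsilon e^{-2\Lambda}(\Phi^\top\Phi)^{-1}$. Integrate and apply Lemma A.1 and (4). Since $\varepsilon$ is arbitrary, $P\lesssim e^{2F_t(-\Gamma)}$, where $F_t$ acts on eigenvalues.

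Now $P=SM(0)S^\top$, where $S=\Phi^{-1}g$ satisfies $S^{-\top}=JSJ$. Therefore
$$
P^{-1}=JS\big(JM(0)^{-1}J\big)S^\top J\preceq C\,JPJ .
$$
Using $J\Gamma J=-\Gamma$, we conclude that
$$
e^{-2F_t(\Gamma)}\lesssim P\lesssim e^{2F_t(-\Gamma)}. \tag{6}
$$

For a positive function $f$, Lemma A.1 shows that the eigenvalues of $\Phi f(\Gamma)\Phi^\top$ are the numbers $f(\gamma_i)e^{2\gamma_it}$, up to ordering and factors $e^{o(t)}$. Both $x_t(a)$ and $at+F_t(-a)$ are nondecreasing in $a$, and $F_t(-a)\le C$ for $a\ge0$. Since $Z$ is bounded, (6) gives, whenever $\gamma_i\ge0$,
$$
x_t(\gamma_i)-o(t)\le\log\sigma_i(Z)\le\min\{\gamma_it-\Lambda(t),0\}+o(t). \tag{7}
$$
By (5), the two sides agree if $\Lambda(t)/t$ converges. This proves the theorem under weight decay. From now on we consider projection.

**Step 3: a determinant identity.** Let $k$ be the number of positive exponents and let $\Sigma$ be their sum. If $k=0$, then (7) with $i=1$ and $\|Z\|_F^2=\rho$ gives $\Lambda=o(t)$, as required. Assume $k\ge1$.

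For $j\le k$, put $v_j=\frac12\log\det(U_j^\top PU_j)$. Let $V=\Phi^{-\top}U_j$, and let $\Pi_j$ be the orthogonal projector onto the row space of $V^\top Z$. Differentiating gives
$$
\dot v_j=-\|Z\Pi_j\|_F^2+\operatorname{tr}\big((V^\top MV)^{-1}V^\top JZDZ^\top V\big).
$$
By Lemma A.1, $V^\top V\asymp\operatorname{diag}(e^{-2\gamma_it})_{i\le j}$. By (6) and $F_t(\gamma_i)\le\gamma_it+C$, we have $V^\top MV\gtrsim e^{-2\Lambda}V^\top V$. The matrix $Z^\top V(V^\top MV)^{-1/2}$ has orthonormal columns. The trace term is therefore at most
$$
j\sqrt\rho\,\|D\|\,\|V(V^\top MV)^{-1/2}\|\le e^{-\Lambda+o(t)}
$$
in absolute value.

For $j=k$, the identity $V^\top Z(I-\Pi_k)=0$ gives
$$
Z(I-\Pi_k)=\Phi(I-U_kU_k^\top)\Phi^{-1}Z(I-\Pi_k).
$$
By the upper bound in (6), and since $\gamma_i\le0$ for $i>k$,
$$
\|Z(I-\Pi_k)\|_F^2\le e^{-2\Lambda+o(t)}\sum_{i>k}e^{2\gamma_it+2F_t(-\gamma_i)}\le e^{-2\Lambda+o(t)}.
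$$
We have shown that
$$
\dot v_j\ge-\rho-e^{-\Lambda+o(t)}\quad(j\le k),\qquad |\dot v_k+\rho|\le e^{-\Lambda+o(t)}. \tag{8}
$$
Finally, (6) and $M\preceq\rho I$ give
$$
-\sum_{i\le j}F_t(\gamma_i)-o(t)\le v_j(t)\le j\Lambda(t)-t\sum_{i\le j}\gamma_i+o(t). \tag{9}
$$

**Step 4: the case $\Sigma>\chi\rho$.** We first show that $\Lambda$ grows linearly. Put $G=g^\top g$. The matrix $S^{-1}=g^{-1}\Phi$ solves a linear equation with generator
$$
g^{-1}(M-JMJ)g=e^{-2\Lambda}\big(M(0)G-JGM(0)J\big).
$$
Let $\tau$ be the sum of the positive eigenvalues of its symmetric part. Then $\log\|\wedge^kS^{-1}\|\le\int_0^t\tau$.

Write $M(0)=A_0+A_1$, with $A_0=\operatorname{diag}(\alpha_1I_d,\alpha_2I_K)$. The sum of positive eigenvalues is subadditive, so we bound the two contributions to $e^{2\Lambda}\tau$ separately.

- The symmetric part arising from $A_0$ is block off-diagonal, with block $(\alpha_1+\alpha_2)G_{12}$. The identity $GJG=J$ gives $G_{11}^2=I+G_{12}G_{12}^\top$ and $G_{22}^2=I+G_{12}^\top G_{12}$. This contribution is thus $(\alpha_1+\alpha_2)\|G_{12}\|_*\le\operatorname{tr}(A_0G)$.
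- The symmetric part arising from $A_1$ is traceless and has nuclear norm at most $2\|A_1\|\operatorname{tr}G$. Its contribution is at most $\|A_1\|\operatorname{tr}G\le\eta\operatorname{tr}(A_0G)$.

Since $\rho=e^{-2\Lambda}\operatorname{tr}(M(0)G)\ge(1-\eta)e^{-2\Lambda}\operatorname{tr}(A_0G)$, we get $\tau\le\chi\rho$. From $\Phi=gS^{-1}$ and $\|g\|\le Ce^\Lambda$,
$$
\Sigma t\le k\Lambda(t)+\chi\rho t+o(t).
$$
Hence $\liminf\Lambda(t)/t>0$, and the errors in (8) are integrable.

It follows that $v_j\ge-\rho t-C$ for every $j\le k$. The upper bound in (9) gives
$$
\liminf\Lambda(t)/t\ge\max_{j\le k}\frac{\gamma_1+\dots+\gamma_j-\rho}j=w(\gamma).
$$
The last equality holds because $w(\gamma)>0$, so the maximum in (3) is attained at some $j\le k$. Also $v_k=-\rho t+O(1)$, so the lower bound in (9) gives $\sum_iF_t(\gamma_i)\ge\rho t-o(t)$. Lemma B.1 yields $\Lambda(t)/t\to w(\gamma)$.

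**Step 5: the case $\Sigma\le\rho$.** Here $w(\gamma)_+=0$. Fix $\varepsilon>0$ and consider large $t$ with $\Lambda(t)>\varepsilon t$. Let $s$ be the last time before $t$ at which $\Lambda(s)=\varepsilon t$. On $[s,t]$, (8) integrates to $v_k(t)=v_k(s)-\rho(t-s)+o(1)$. Applying (9) at both ends,
$$
\sum_{i\le k}F_t(\gamma_i)\ge\Sigma s+\rho(t-s)-k\varepsilon t-o(t)\ge\Sigma t-k\varepsilon t-o(t).
$$
Each $F_t(\gamma_i)$ is at most $\gamma_it+C$, so $F_t(\gamma_1)\ge\gamma_1t-k\varepsilon t-o(t)$. A maximizer $u$ of $F_t(\gamma_1)$ therefore satisfies
$$
\gamma_1(t-u)+\Lambda(u)\le k\varepsilon t+o(t).
$$
Since $\Lambda$ is Lipschitz and bounded below, $\Lambda(t)\le C\varepsilon t+o(t)$, with $C$ independent of $\varepsilon$. Thus $\Lambda(t)/t\to0$.

In both cases, (5) and (7) complete the proof of Theorem 4.1. ∎

## C Proofs for Plasticity Loss

In (Q) and (B), write $s_i=\sigma_i(Z)^2$. Von Neumann's inequality gives $\langle H,M\rangle\le\langle h,s\rangle$, with equality on a leading eigenframe of $H$. The vector $m=(h-w(h))_+$ is the Euclidean projection of $h$ onto $\{s\ge0:\sum_is_i=\rho\}$. Hence
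$$
\ell=\tfrac12\|s\|^2-\langle H,M\rangle-\tfrac12\|m\|^2+\langle h,m\rangle\ \ge\ \tfrac12\|s-m\|^2. \tag{10}
$$
Under projection, $\rho\mu=\langle H,M\rangle-\|s\|^2$. Within a task, $\dot\ell=-2\|\dot Z\|_F^2$.

**Proof of Theorem 4.2.** By Lemma A.3 and (3),
$$
w(\gamma)\le w(\mathbb Eh)\le\mathbb E\,w(h). \tag{11}
$$
The same holds for $w_+$, so $\Delta(T)\ge0$. By Theorem 4.1 and the ergodic theorem, $\Delta(T)$ is the long-run average of $w(h)-\mu$, or of $w(h)_+-\mu$ in class (L).

*Lower bound.* Since $\rho\,w(h)=\langle h-m,m\rangle$, and $\|s\|,\|m\|\le\rho$, equation (10) gives
$$
\rho\big(w(h)-\mu\big)=\ell+\tfrac12\big(\|s\|^2-\|m\|^2\big)\le\ell+\rho\sqrt{2\ell}.
$$

In (L), the products $W=W_2W_1$ fill the ball $\|W\|_*\le\rho$. To see this, split the budget as $\sum_i\rho_i=\rho$ with $\rho_i\ge\sigma_i(W)$. Give each singular direction two hidden units, and realize $\sigma_i(W)$ as the inner product of two planar vectors of length $\sqrt{\rho_i}$.

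The optimum $W^*$ is thus the projection of $Y$ onto this ball. We have
$$
\rho\mu=\langle Y-W,W\rangle,\qquad \rho\,w(h)_+=\langle Y-W^*,W^*\rangle,\qquad \ell\ge\tfrac12\|W-W^*\|_F^2 .
$$
The same calculation therefore applies with $W,W^*,w_+$ in place of $s,m,w$.

Averaging and using Jensen's inequality gives $\Delta(T)\le\underline R/\rho+\sqrt{2\underline R}$, where $\underline R=\liminf_tR(t)$. One of the two terms is at least $\Delta(T)/2$, which proves the lower bound.

*Upper bound.* Consider a point where $\dot Z=0$. Every eigenvector of $M$ with eigenvalue $s_i>0$ is then an eigenvector of $H$ with eigenvalue $s_i+\mu$. Hence $a_i:=(h_i-\mu)_+\ge s_i$ for all $i\le q$. It follows that $\mu\le w(h)$ and $a_1\le2\bar h+\rho$.

Dropping the constant in (2), the loss at this point is $-\frac12\|s\|^2-\mu\rho$. The optimal loss is
$$
\sum_i\big(\tfrac12m_i^2-m_i(h_i-\mu)\big)-\mu\rho\ge-\tfrac12\|a\|^2-\mu\rho .
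$$
Therefore
$$
\ell\le\tfrac12\big(\|a\|^2-\|s\|^2\big)\le a_1\Big(\sum_ia_i-\rho\Big)\le q(2\bar h+\rho)\big(w(h)-\mu\big).
$$

The set of pairs $(H,Z)$ with $\|H\|\le\bar h$ and $\|Z\|_F^2=\rho$ is compact, and $\ell$, $w(h)$, $\mu$ and $\dot Z$ are continuous on it. For every $\varepsilon>0$ there is thus a $C_\varepsilon$ such that, on the whole set,
$$
\ell\le q(2\bar h+\rho)\big(w(h)-\mu\big)+\varepsilon+C_\varepsilon\|\dot Z\|_F^2 .
$$
On each task, $\int\|\dot Z\|_F^2\le\ell_{\max}/2$, where $\ell_{\max}$ is the maximum of $\ell$ on this set. Averaging proves the bound with $\epsilon(T)=\inf_{\varepsilon>0}\big(\varepsilon+C_\varepsilon\ell_{\max}/(2T)\big)$. ∎

**Proof of Corollary 4.3.** Put $\Delta_\infty=\mathbb E\,w(h)-w(\mathbb Eh)$. By (11), $\Delta(T)\ge\Delta_\infty$. For isotropic streams, Lemma A.3 and (3) give $\Delta(T)\le\Delta_\infty+C/T$.

By (3), $\Delta_\infty=0$ if and only if a single index $k$ attains the maximum defining $w(h)$ almost surely. An index attains it if and only if
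$$
\sum_{i\le k}\big(h_i-w(h)\big)=\sum_{i\le q}\big(h_i-w(h)\big)_+,
$$
that is, $h_k\ge w(h)\ge h_{k+1}$. Both parts now follow from Theorem 4.2. ∎

**Proof of Proposition 4.4.** Assume $A,B>0$, since otherwise there is nothing to prove. Let $W^*$ be an optimum of the current task, and let $G$ and $G^*$ be the gradients at $W$ and $W^*$. Optimality gives $-\langle G^*,W^*\rangle=\rho g_1$. Convexity and smoothness give
$$
\ell\ge\langle G^*,W-W^*\rangle+\frac{\|G-G^*\|_F^2}{2\beta},
$$
and both terms on the right are nonnegative. Since $\rho\mu=-\langle G,W\rangle$ and $\|W\|_F\le\rho$,
$$
\mu\ge g_1-\ell/\rho-\sqrt{2\beta\ell},\qquad \sigma_i(G)\le g_i+\sqrt{2\beta\ell}.
$$

The matrix $Z$ solves a linear equation whose symmetric generator has leading eigenvalues $\sigma_i(G)-\mu$. Use $\sigma_k(Z)^k\le\|\wedge^kZ\|$, the ergodic theorem and Jensen's inequality. Uniformly in $s\le t$, this gives
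$$
\log\sigma_k(Z(s))\le-As+t\Big(R(t)/\rho+2\sqrt{2\beta R(t)}\Big)+o(t).
$$

Suppose $R(t)\le\min\{\rho A/8,\ A^2/(512\beta)\}$ along a sequence $t\to\infty$. Then $\log\sigma_k(Z(s))\le-At/4+o(t)$ for $s\in[t/2,t]$. Truncating $Z(s)$ to rank $k-1$ shows that $W(s)$ is within $o(1)$ of a matrix of rank less than $k$ in the ball. By the ergodic theorem, $R(t)\ge B/2-o(1)$ along that sequence. ∎

## D Proofs for Clipping

Fix a task in (Q) or (B). In this appendix $U_k$ denotes its leading $k$-eigenframe, and $M^*=U_q\operatorname{diag}(m)U_q^\top$. With $m_{q+1}=0$, define
$$
\Psi(M)=\sum_{k\le q}(m_k-m_{k+1})\log\det(U_k^\top MU_k),
$$
omitting terms with zero coefficient. The function $\Psi$ is monotone in the positive semidefinite order, and $\Psi(\theta M)=\Psi(M)+\rho\log\theta$.

**Lemma D.1.** *Under projection, the regret on a task started from $M_0$ is at most $\frac12\big(\Psi(M^*)-\Psi(M_0)\big)$, for every $T$.*

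*Proof.* We may assume that $\Psi(M_0)$ is finite. The matrix $Z_k=U_k^\top Z$ satisfies
$$
\dot Z_k=\big(\operatorname{diag}(h_1,\dots,h_k)-\mu\big)Z_k-Z_kZ^\top Z,
$$
so its rank is constant. Let $\Pi_k$ project onto its row space. For each term of $\Psi$,
$$
\tfrac12\tfrac d{dt}\log\det(Z_kZ_k^\top)=\sum_{i\le k}h_i-k\mu-\operatorname{tr}(\Pi_kZ^\top Z)\ge\sum_{i\le k}(h_i-\mu-s_i).
$$
Summing by parts and using the formulas for $\mu$ and $\ell$,
$$
\tfrac12\dot\Psi\ge\langle m,h-s\rangle-\rho\mu=\ell+\tfrac12\|s-m\|^2\ge\ell .
$$
Finally, eigenvalue interlacing and Gibbs' inequality give
$$
\Psi(M)\le\sum_im_i\log s_i\le\sum_im_i\log m_i=\Psi(M^*).
$$
Integrating proves the claim. ∎

We will also use the bound $\Psi(M^*)\le\rho\log\rho$.

**Proof of Theorem 5.1.** In (B), the two layers share their singular values and their hidden singular vectors. Clipping the layers therefore preserves balance and amounts to clipping $Z$.

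Let $\widetilde M$ be the clipped matrix and $M^+$ its rescaling. The upper limit is inactive, so $\widetilde M\succeq M$ and $\operatorname{tr}\widetilde M\le\rho+qa^2$. Hence
$$
M^+\succeq\frac{\widetilde M}{1+qa^2/\rho}.
$$

*Part 1.* Here $q=d$ and $\widetilde M\succeq a^2I$. Therefore
$$
M^*\preceq M+\delta I\preceq(1+\delta/a^2)\widetilde M\preceq(1+\delta/a^2)(1+da^2/\rho)\,M^+ .
$$
Apply Lemma D.1, with the monotonicity and scaling of $\Psi$.

*Part 2.* Let $Q$ be a frame spanning the range of $M^+$, and let $Q_k$ hold its first $k$ columns. Then $M^+\succeq\frac{\rho}{q+\rho/a^2}Q_kQ_k^\top$. By Lemma D.1, the regret is at most
$$
\frac\rho2\log(q+\rho/a^2)-\sum_k(m_k-m_{k+1})\log|\det U_k^\top Q_k| .
$$
By isotropy, given the past and the spectrum of the new task, its eigenframe may be taken uniformly distributed. By Lemma A.2, the last sum, with its sign, has conditional expectation
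$$
\sum_k(m_k-m_{k+1})c_k\le\rho\max_k\frac{c_k}k .\qquad∎
$$

**Proof of Theorem 5.2.** *Sufficiency.* Put $z=\log(\sqrt\rho/\sigma_d(Z))\ge0$. For every $\varepsilon\in(0,1)$, the hypothesis implies that an intervention sends $z$ to at most
$$
\log\frac{\sqrt d\,\varphi(\sqrt\rho)}{\varphi(\sigma_d)}\le\varepsilon z+C_\varepsilon .
$$
The multiplier $\mu$ lies between the extreme eigenvalues of $H-M$, so $\|H-M-\mu\|\le2\bar h+\rho$. A task therefore increases $z$ by at most $(2\bar h+\rho)T$. The values $z_j$ at the starts of the tasks satisfy
$$
\limsup_jz_j\le\frac{\varepsilon(2\bar h+\rho)T+C_\varepsilon}{1-\varepsilon}.
$$
At the start of task $j$ we have $M\succeq\rho e^{-2z_j}I$. By Lemma D.1, the regret on that task is at most $\rho z_j$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.

*Necessity.* Since $\varphi$ is bounded above, the ratio in the theorem has nonnegative lower limit. If it does not tend to $0$, there are $\theta\in(0,1]$ and $\xi_j\to0$ with $\varphi(\xi_j)\le\xi_j^\theta$. Choose $T=T_j$ so that $\sqrt\rho\,e^{-\rho T}=\xi_j$.

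Start from $M=(\rho/d)I$, and alternate the tasks $H=\operatorname{diag}(2\rho,0,\dots,0)$ and $H=0$. The matrix $M$ stays diagonal, with $s_1\ge s_2=\dots=s_d$. The quantity $u=\log(s_1/s_2)\ge0$ satisfies
$$
\dot u=2(h_1-h_2-s_1+s_2).
$$

During each task of the first kind, $\dot u\ge2\rho$. That task therefore ends with $\sigma_2\le\xi_j$. Since $\sigma_1\ge\sqrt{\rho/d}$, the intervention leaves $u\ge2\theta\rho T-C$, with $C$ independent of $T$.

During the next task, $\dot u\ge-2\rho$, so $u\ge1$ for a time at least $\theta T-C'$. Throughout that time,
$$
\ell=\tfrac12\sum_i(s_i-\rho/d)^2\ge\tfrac14(s_1-s_2)^2\ge\frac{\rho^2(1-e^{-1})^2}{4d^2}.
$$
Hence $\liminf_tR(t)$ stays bounded away from zero as $T_j\to\infty$. ∎

**Proof of Proposition 5.3.** We have $Z=e^{-\lambda t}\Phi Z(0)N$, where $N(0)=I$, $\dot N=-NZ^\top Z$ between interventions, and $N\mapsto NS$ at each intervention. The matrix $NN^\top$ is nonincreasing under both operations, so $\|N\|\le1$. Therefore
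$$
\sigma_i(Z)\le e^{-\lambda t}\sigma_i(\Phi)\,\|Z(0)\|,
$$
and Lemma A.1 gives the claim. ∎
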